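# Sharp limits for cylindrical shearlet approximation of cartoon-like cylindrical data

Claude

*Autonomous unpublished manuscript*

**Abstract** Easley, Guo, Labate and Pahari stated that cylindrical shearlets approximate the class $\mathcal C^2(Z)$ of 3-dimensional data with jumps along vertical cylinders with squared $N$-term error $O(N^{-2}(\ln N)^3)$. We show that this estimate is false and determine how much of it can be recovered. The exact rate of their frame is $N^{-2/3}$, and the lower bound holds for a circular cylinder even when the $N$ coefficients are chosen freely. For thresholding, no other choice of $L^2$ generators improves the exponent $2/3$. We then consider all frames built from finitely many diagonal dilations, horizontal shears of bounded slope and uniformly Schwartz generators. The best power-law thresholding estimate that such a frame can satisfy is

$$\sup_{f\in\mathcal C^2(Z)}\|f-f_N\|_2^2\le C N^{-r_*},\qquad r_*=\sqrt{11/3}-1=0.9148\ldots$$

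This exponent is attained by a Parseval frame, and it is smaller than the exponent $1$ of conventional 3d shearlets. The obstruction follows from an exact formula for the cost of omitting an interval of aspect ratios from a frame of upright Schwartz molecules.

## 1 Introduction

Directional multiscale systems are efficient when the shape of their elements matches the singularities of the data. In the plane, curvelets and shearlets approximate functions with jumps along $C^2$ curves with squared $N$-term error $O(N^{-2}(\ln N)^3)$ [4, 10], and the exponent $2$ is optimal [6]. For jumps along $C^2$ surfaces in $\mathbb R^3$, shearlets give $O(N^{-1}(\ln N)^2)$ [11].

Easley, Guo, Labate and Pahari [7] studied an intermediate model $\mathcal C^2(Z)$, suggested by hyperspectral images and video, in which the jump set does not depend on the vertical variable. They used cylindrical shearlets [1], which are sheared only horizontally and are dilated by $\operatorname{diag}(4,2,4)$. Theorems 2 and 3 of [7] state that this frame recovers the planar rate. Theorems 3 and 4 of the preprint [3] extend the statement to a larger class.

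These statements are incorrect. An element at scale $j$ has height about $4^{-j}$. Lining a cylinder therefore takes about $8^j$ elements and leaves a squared error of order $4^{-j}$. Theorem 1 confirms this count: the rate is exactly $N^{-2/3}$, and cancellation between elements with large coefficients does not help.

Our main question is whether the construction can be repaired. Theorem 2 shows that, for thresholding, changing the generators cannot raise the exponent. One can also make the elements taller by changing the dilation. Taller elements cover less of the vertical frequency axis, however, and the remainder is then covered by elements that are too narrow for the smooth part of the data. Theorem 3 identifies the best compromise. With finitely many diagonal dilations, shears of bounded slope and uniformly Schwartz generators, the optimal thresholding exponent is $\sqrt{11/3}-1$. Theorem 4 extends the analysis to upright Schwartz molecules without lattice structure, and shows that a larger thresholding exponent requires a continuum of scaling laws.

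The closest earlier lower bounds known to us are those of Schäfer [13] for planar $\alpha$-curvelets and related systems with one scaling law. From that work we take the use of a disc, of Bessel asymptotics and of a count of frequency wedges. To allow arbitrary coefficients we add an inequality for exponential sums due to Borwein and Erdélyi [2]; see also [8]. Our molecules are modeled on those of [9], but need no vanishing moments. The hypercube method of [6, 7] cannot give our bounds, since the class itself does admit the planar rate. As we check in Appendix A, that rate is achieved by the tensor product of curvelets and wavelets, which has two independent scale parameters as in [5].

Sec. 2 defines the systems. Sec. 3 states the theorems and proves the bounds for thresholding. Sec. 4 contains the counterexample to [7] and is almost independent of the rest. Appendix A shows that all the bounds are sharp.

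## 2 Cylindrical shearlets

We write $X=(x,z)\in\mathbb R^2\times\mathbb R$ for points and $\Xi=(\xi,\omega)$ for frequencies. We put $\hat f(\Xi)=\int f(X)e^{-2\pi i\Xi\cdot X}dX$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. Let $B_0$ be the shear $B_0(x_1,x_2,z)=(x_1+x_2,x_2,z)$.

**Definition 1** Let $A=\operatorname{diag}(a_1,a_2,a_3)\ne I$ with $a_1\ge a_2\ge1$ and $a_3\ge1$, and let $L\ge0$. A *cylindrical shearlet family* with dilation $A$ is a system

$$\psi_{j,\ell,k}(X)=(\det A)^{j/2}\,\psi_{j,\ell}(B_0^\ell A^jX-k),\qquad j\ge0,\quad |\ell|\le L(a_1/a_2)^j,\quad k\in\mathbb Z^3,\tag{1}$$

with $j,\ell$ integers, or its mirror image under $x_1\leftrightarrow x_2$. The *generators* $\psi_{j,\ell}\in L^2(\mathbb R^3)$ are arbitrary and may vanish. A *cylindrical shearlet frame* is a frame of $L^2(\mathbb R^3)$ that is a finite union of such families, possibly with different dilations. It is *regular* if its generators form a bounded subset of the Schwartz space $\mathcal S$.

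The *window* associated with $(j,\ell)$ is $W(\Xi)=\hat\psi_{j,\ell}(\eta)$, where $\eta=\Xi A^{-j}B_0^{-\ell}$. For $A=\operatorname{diag}(4,2,b)$ we have

$$4^{-j}\xi=(\eta_1,\ 2^{-j}\eta_2+2^{-j}\ell\eta_1),\qquad b^{-j}\omega=\eta_3,\qquad 2^j\xi_2/\xi_1-\ell=\eta_2/\eta_1.\tag{2}$$

If $\hat\psi_{j,\ell}$ is supported in $[-\frac12,\frac12]^3$, then Parseval's identity gives

$$\sum_k|\langle f,\psi_{j,\ell,k}\rangle|^2=\|W\hat f\|_2^2.\tag{3}$$

We denote the frame of [7] by $\Psi^0$. It has $A=\operatorname{diag}(4,2,4)$ and is built from three real smooth functions $\hat\phi,w,v$. The function $\hat\phi$ takes values in $[0,1]$, equals $1$ on $[-\frac1{16},\frac1{16}]^3$ and vanishes outside $[-\frac18,\frac18]^3$. Further, $w(\Xi)=(\hat\phi^2(\Xi/4)-\hat\phi^2(\Xi))^{1/2}$, while $v$ is supported in $[-1,1]$ and $\sum_\ell v^2(\cdot-\ell)=1$. The frame consists of:

- the integer translates of $\phi$;
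- the interior elements, with windows $w(4^{-j}\Xi)\,v(2^j\xi_2/\xi_1-\ell)$ for $|\ell|<2^j$, and their mirror images;
- the boundary elements, $\ell=\pm2^j$. Their windows are given by the same formula for $|\xi_2|\le|\xi_1|$ and by its mirror image otherwise. For $j\ge1$ they carry a factor $2^{-3/2}$, and $k$ runs over $\frac12\mathbb Z^3$.

This is a Parseval frame. It fits Definition 1 once $\frac12\mathbb Z^3$ is split into cosets of $\mathbb Z^3$. Regularity is the property asserted in [7, (9)], but $\Psi^0$ does not have it, because its windows are discontinuous on the $\omega$-axis. For this reason Theorems 1 and 2 do not assume regularity.

**Definition 2** A system of *cylindrical molecules* is a countable collection

$$\psi_\mu(X)=(\det D_\mu)^{1/2}\,\Psi_\mu\big(D_\mu O_\mu(X-X_\mu)\big),\qquad D_\mu=\operatorname{diag}(m_{\mu,1},m_{\mu,2},\tau_\mu),$$

where $m_{\mu,1}\ge m_{\mu,2}\ge1$, $\tau_\mu\ge1$, each $O_\mu$ is an orthogonal map acting only on $x$, and $\{\Psi_\mu\}$ is bounded in $\mathcal S$. We also require that, for some $d\ge1$,

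$$\#\{\mu:\det D_\mu\le T,\ |X_\mu|\le T\}\le CT^d\qquad(T\ge1).\tag{4}$$

The system *omits* the interval $(\alpha_1,\alpha_2)$ if there is a constant $C$ such that, for every $\mu$ and each $m\in\{m_{\mu,1},m_{\mu,2}\}$,

$$\tau_\mu\le Cm^{\alpha_1}\quad\text{or}\quad \tau_\mu\ge C^{-1}m^{\alpha_2}.$$

A regular cylindrical shearlet frame consists of cylindrical molecules. Indeed, put $s=\ell(a_2/a_1)^j$, so that $|s|\le L$, and let $O$ have rows $(1,s)/\langle s\rangle$ and $(-s,1)/\langle s\rangle$. In the horizontal variables,

$$B_0^\ell A^j=\begin{pmatrix}\langle s\rangle&0\\ (a_2/a_1)^js/\langle s\rangle&1/\langle s\rangle\end{pmatrix}A^jO.$$

The first factor is bounded and has determinant $1$, so it can be absorbed into the generator. Condition (4) holds because $\det A>1$. Such a frame omits every interval that avoids the finitely many numbers $\ln a_3/\ln a_i$ with $i\in\{1,2\}$ and $a_i>1$.

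## 3 Main results

Fix $Z>0$, $0<\rho_0<1$ and $0<\rho_1\le\min\{\rho_0/2,1/10\}$. A set $B\subset[0,1]^2$ belongs to $STAR^2(Z)$ if it is a translate of the region bounded by $\beta(\theta)=\rho(\theta)(\cos\theta,\sin\theta)$, where $\rho$ is a $2\pi$-periodic $C^2$ function with $\rho_1\le\rho\le\rho_0$ and $|\rho''|\le Z$. The class $\mathcal C^2(Z)$ consists of the functions

$$f(x,z)=h_0(x)g_0(z)+h_1(x)\chi_B(x)g_1(z),\qquad B\in STAR^2(Z),$$

where $h_i\in C_0^2([0,1]^2)$ and $g_i\in C_0^2([-1,1])$ are real and have $C^2$ norm at most $1$. This is the class of [7], with the norm bounds made explicit and with a lower bound on $\rho$ that keeps the curvature bounded. Both restrictions only strengthen our negative results.

### 3.1 Main theorems

Let $\{\psi_\mu\}_{\mu\in M}$ be a frame with frame operator $S$. Put $s_\mu(f)=\langle f,\psi_\mu\rangle$ and

$$f_N=\sum_{\mu\in I_N}s_\mu(f)\,S^{-1}\psi_\mu,$$

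where $I_N$ indexes $N$ coefficients of largest modulus, with any rule for ties. The frame *attains the exponent* $r>0$ if

$$\sup_{f\in\mathcal C^2(Z)}\|f-f_N\|_2^2\le CN^{-r}\qquad(N\ge1).$$

This holds whenever the $N$-th largest coefficient satisfies $|s(f)|_{(N)}\le CN^{-(1+r)/2}$ uniformly on the class. Hence our bounds on $r$ also limit the decay of the coefficients.

**Theorem 1** *(i) Let $f(x,z)=\chi_\Delta(x)g(z)$, where $\Delta$ is a disc and $0\ne g\in L^2(\mathbb R)$. There is $c>0$ such that*

$$\|f-u\|_2^2\ge cN^{-2/3}$$

*for every $N\ge1$ and every linear combination $u$ of $N$ elements of $\Psi^0$.*

*(ii) The frame $\Psi^0$ attains the exponent $2/3$.*

The class $\mathcal C^2(Z)$ contains functions of the form in (i), so Theorems 2 and 3 of [7] fail. The error lies in Lemma 3 of that paper and recurs in its Lemma 5. The differential operator used there contains $2^{4j}\partial_\omega^2$, and nothing compensates the factor $2^{4j}$ when the derivatives fall on $\hat g$.

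**Theorem 2** *Let $b>1$. If a cylindrical shearlet frame, with arbitrary $L^2$ generators and with dilation $\operatorname{diag}(4,2,b)$ in every family, attains the exponent $r$, then $r\le2/(1+\log_2b)$. In particular, $r\le2/3$ for the matrices of [7].*

**Theorem 3** *No regular cylindrical shearlet frame attains an exponent larger than*

$$r_*=\sqrt{11/3}-1.$$

*There is a regular cylindrical shearlet Parseval frame that attains $r_*$.*

**Theorem 4** *Let $0<\alpha_1<\alpha_2<\infty$ and $\alpha_1\le2$. The supremum of the exponents attained by frames of cylindrical molecules that omit $(\alpha_1,\alpha_2)$ equals*

$$\max\Big\{\frac{4\alpha_1}{2+\alpha_1},\ \frac2{1+2\alpha_2}\Big\}.\tag{5}$$

In particular, a frame of cylindrical molecules satisfying the estimate stated in [7] can omit no subinterval of $(0,2)$.

Theorems 2–4 concern thresholding, the scheme used in [7]. Only Theorem 1(i) allows arbitrary coefficients. The value $r_*$ is specific to the $C^2$ regularity of the model.

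### 3.2 Arguments and constructions

Fix a nonzero real function $G(x,z)=\zeta(x)\gamma(z)$ whose factors are smooth and have $C^2$ norm at most $1$. We take $\zeta$ supported within distance $1/20$ of $(\frac12,\frac12)$ and $\gamma$ supported in $(-1,1)$. For a frame $\{\psi_\mu\}_{\mu\in M}$ and $E\subset M$, define

$$F_\mu=\widehat{G\psi_\mu},\qquad \sigma_E=\sum_{\mu\in E}|F_\mu|^2,\qquad \bar\sigma_E(\lambda,\omega)=\lambda^{-2}\int_{Q_\lambda}\sigma_E(\xi,\omega)\,d\xi,$$

where $Q_\lambda=[\lambda,2\lambda]^2$. The frame inequality applied to $Ge^{2\pi i\Xi\cdot X}$ gives

$$0<c_0\le\sigma_M(\Xi)\le C_0\qquad\text{for every }\Xi.\tag{6}$$

Thus $\sigma_E(\Xi)$ measures the share of the frequency $\Xi$ carried by $E$. The next two propositions hold for arbitrary frames. The first shows that short elements carry little of the horizontal frequencies. The second shows that small elements carry little of the low frequencies.

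**Proposition 1** *Suppose that a frame attains the exponent $r$. Let $t>0$ satisfy $r(\frac12+t)>1$, and let $E_\lambda\subset M$ be such that $\|F_\mu(\cdot,0)\|_2^2\le C\lambda^{-t}$ for $\mu\in E_\lambda$. Then $\bar\sigma_{E_\lambda}(\lambda,0)\to0$ as $\lambda\to\infty$.*

**Proposition 2** *Suppose that a frame attains the exponent $r$. If $\|G\psi_\mu\|_1^2\le1/V$ for all $\mu\in E$, then*

$$\sigma_E(\xi,\omega)\le C\big(\langle\xi\rangle^4\langle\omega\rangle^4V^{-r}\big)^{1/(2+2r)},$$

*with $C$ independent of $E,V,\xi,\omega$.*

We first deduce the bounds in Theorems 2–4.

*Proof of Theorem 2.* Fix a family, a scale $j$ and a shear $\ell$, and put $\tau=b^j$. Since $B_0\mathbb Z^3=\mathbb Z^3$, the corresponding elements are the translates of one function $\psi$ along $\Gamma_j\times\tau^{-1}\mathbb Z$. Here $\Gamma_j$ is $4^{-j}\mathbb Z\times2^{-j}\mathbb Z$ or its mirror image.

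Let $e(\omega)=\int|\hat\psi(\xi,\omega)|^2d\xi$. The upper frame bound, applied to finite combinations of vertical translates, gives

$$\int|P(\omega/\tau)|^2e(\omega)\,d\omega\le C\int_0^1|P|^2$$

for every $1$-periodic trigonometric polynomial $P$. Periodizing shows that $e\le C/\tau$ almost everywhere. By Plancherel's theorem, the $L^2(\mathbb R^2)$-valued function $U(s)=\int\psi(\cdot,z-s)\gamma(z)\,dz$ satisfies

$$\int\big(\|U(s)\|_2^2+\|U'(s)\|_2^2\big)\,ds\le C/\tau.$$

On a unit interval, $\sup\|U\|_2^2$ is at most twice the integral of the same integrand over that interval. Consequently,

$$\sup_s\|U(s)\|_2^2\le C/\tau,\qquad\sum_{n\in\mathbb Z}\|U(n/\tau)\|_2^2\le C.$$

The functions $F_\mu(\cdot,0)$ are the Fourier transforms of $\zeta\cdot U(n/\tau)(\cdot-y)$, with $y\in\Gamma_j$ and $n\in\mathbb Z$. Also $\sum_{y\in\Gamma_j}\zeta^2(\cdot+y)\le C8^j$, and there are $O(2^j)$ shears. For the set $M_j$ of all indices at scale $j$ we obtain

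$$\sup_{\mu\in M_j}\|F_\mu(\cdot,0)\|_2^2\le Cb^{-j},\qquad\sum_{\mu\in M_j}\|F_\mu(\cdot,0)\|_2^2\le C16^j.$$

Suppose that $r>2/(1+\log_2b)$. Choose $\epsilon\in(0,1)$ so that $t=(1-\epsilon)\log_4b$ satisfies $r(\frac12+t)>1$. The scales with $4^j\le\lambda^{1-\epsilon}$ contribute $O(\lambda^{-2\epsilon})$ to $\bar\sigma_M(\lambda,0)$. The other scales contribute $o(1)$ by Proposition 1. This contradicts (6). $\square$

*Proof of the bound in Theorem 4.* Suppose that the frame attains an exponent $r$ larger than (5). Fix $\alpha\in(\alpha_1,\alpha_2)$. Choose $t_1\in(\alpha_1,\alpha)$ close to $\alpha$, $t_2\in(\alpha,\alpha_2)$ close to $\alpha_2$, and $K$ large, so that

$$rt_1(1+2/\alpha_1)>4\alpha,\qquad r(\tfrac12+t_2)>1,\qquad rK>4+4\alpha.\tag{7}$$

We will show that $\bar\sigma_M(\lambda,\lambda^\alpha)\to0$, contradicting (6).

The function $G\psi_\mu$ has the form in Definition 2, with generator

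$$\tilde\Psi_\mu(Y)=G(X_\mu+O_\mu^{-1}D_\mu^{-1}Y)\,\Psi_\mu(Y).$$

Since $\|D_\mu^{-1}\|\le1$, the first factor has uniformly bounded derivatives, and $\langle Y\rangle\ge c\langle X_\mu\rangle$ on its support. Every Schwartz seminorm of $\tilde\Psi_\mu$ is therefore $O(e_\mu)$, where $e_\mu=\langle X_\mu\rangle^{-d}$. In particular,

$$\|G\psi_\mu\|_1^2\le C/\det D_\mu,\qquad\|F_\mu(\cdot,0)\|_2^2\le C/\tau_\mu.\tag{8}$$

Put $H_\mu(\Xi)=e^{2\pi i\Xi\cdot X_\mu}F_\mu(\Xi)$ and $(u_1,u_2)=O_\mu\xi$. For all $i_1,i_2,i_3,n\ge0$, with a constant independent of $\mu$,

$$|\partial_{u_1}^{i_1}\partial_{u_2}^{i_2}\partial_\omega^{i_3}H_\mu|\le\frac{Ce_\mu}{m_{\mu,1}^{i_1}m_{\mu,2}^{i_2}\tau_\mu^{i_3}}\Big(1+\frac{|u_1|}{m_{\mu,1}}+\frac{|u_2|}{m_{\mu,2}}+\frac{|\omega|}{\tau_\mu}\Big)^{-n}.\tag{9}$$

Let $E_0=\{\mu:\det D_\mu>\lambda^K\}$. Summing (4) over dyadic ranges of $|X_\mu|$ gives

$$\sum_{\mu\notin E_0}e_\mu^2\le C\lambda^{Kd}.\tag{10}$$

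Among the indices outside $E_0$, let $E_1$ contain those with $\tau_\mu<\lambda^{t_1}$ and $E_2$ those with $\tau_\mu>\lambda^{t_2}$. For each remaining index, the omitted interval forces each horizontal scale $m$ to be either *large*, $m\ge c\lambda^{t_1/\alpha_1}$, or *small*, $m\le C\lambda^{t_2/\alpha_2}$. Note that $t_2/\alpha_2<1<t_1/\alpha_1$. Let $E_3$, $E_4$ and $E_5$ contain the remaining indices with two large scales, two small scales, and one of each, respectively. From now on $\omega=\lambda^\alpha$ and $\xi\in Q_\lambda$.

**Case 1: $E_0$, $E_1$, $E_4$.** Proposition 2, (7) and (8) show that $\sigma_{E_0}(\xi,\omega)\to0$ uniformly. On $E_1\cup E_4$, the bracket in (9) exceeds a positive power of $\lambda$. Taking $n$ large and using (10) gives the same conclusion for these sets.

**Case 2: $E_2$.** We use the Landau–Kolmogorov inequality in the form

$$\|\Phi(1)-\Phi(0)\|\le C_n\big(\sup_{\mathbb R}\|\Phi\|\big)^{1-1/n}\big(\sup_{\mathbb R}\|\Phi^{(n)}\|\big)^{1/n}.\tag{11}$$

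It holds for $\ell^2$-valued functions, as one sees by pairing with finitely supported unit vectors. Take $\Phi(s)=(H_\mu(\xi,s\omega))_{\mu\in E_2}$. This function is bounded by (6), and (9) and (10) give $\|\Phi^{(n)}\|\le C_n\lambda^{Kd/2-n(t_2-\alpha)}$. For $n$ large, (11) yields

$$\sigma_{E_2}(\xi,\omega)=\sigma_{E_2}(\xi,0)+o(1)$$

uniformly in $\xi$. Proposition 1, (7) and (8) now give $\bar\sigma_{E_2}(\lambda,\omega)\to0$.

**Case 3: $E_3$.** Apply (11) to $\Phi(s)=(H_\mu(s\xi,\omega))_{\mu\in E_3}$. Here $\|\Phi^{(n)}\|\le C_n\lambda^{Kd/2-n(t_1/\alpha_1-1)}$, so, uniformly in $\xi$,

$$\sigma_{E_3}(\xi,\omega)=\sigma_{E_3}(0,\omega)+o(1).$$

On $E_3$ we have $\det D_\mu\ge c\lambda^{t_1(1+2/\alpha_1)}$. Proposition 2, (7) and (8) show that $\sigma_{E_3}(0,\omega)\to0$.

**Case 4: $E_5$.** There is $\epsilon>0$ such that $m_{\mu,1}\ge\lambda^{1+2\epsilon}$ and $m_{\mu,2}\le\lambda^{1-2\epsilon}$ on $E_5$ for large $\lambda$. Put $\lambda_\pm=\lambda^{1\pm\epsilon}$. For a polynomial $P(u)=\sum_{i<n}c_iu^i$, the integral $\int_{-a}^a|P|^2$ is comparable to $\sum|c_i|^2a^{2i+1}$, with constants depending only on $n$. Treating $i=0$ and $i\ge1$ separately gives

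$$\int_{-3\lambda}^{3\lambda}|P|^2\le C_n\Big(\lambda^\epsilon\int_{-\lambda_-}^{\lambda_-}|P|^2+\lambda^{-3\epsilon}\int_{-\lambda_+}^{\lambda_+}|P|^2\Big).\tag{12}$$

By (9), for $|u_1|\le\lambda_+$ the function $H_\mu$ differs from its Taylor polynomial of degree $n-1$ in $u_1$ by $O(e_\mu\lambda^{-n\epsilon})$. Also $H_\mu=O(e_\mu\lambda^{-n\epsilon})$ for $|u_2|>\lambda_-$. Apply (12) for each $|u_2|\le\lambda_-$ and integrate in $u_2$. With $\omega$ fixed, this gives

$$\int_{Q_\lambda}|H_\mu|^2\le C_n\Big(\lambda^\epsilon\int_{|\xi|\le2\lambda_-}|H_\mu|^2+\lambda^{-3\epsilon}\int_{|\xi|\le2\lambda_+}|H_\mu|^2+e_\mu^2\lambda^{2-2n\epsilon}\Big).$$

Summing with (6) and (10) yields $\bar\sigma_{E_5}(\lambda,\omega)\le C_n(\lambda^{-\epsilon}+\lambda^{Kd-2n\epsilon})$. This tends to $0$ if $n$ is large. $\square$

*Proof of the bound in Theorem 3.* Let $\alpha_*=(\sqrt{33}-1)/8$, the positive root of $4\alpha^2+\alpha-2=0$. Then

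$$\frac{4\alpha_*}{2+\alpha_*}=\frac2{1+2\alpha_*}=r_*.\tag{13}$$

By Sec. 2, a regular cylindrical shearlet frame omits $(\alpha_*,\alpha_*+\epsilon)$ for some $\epsilon>0$. For this interval, (5) equals $r_*$. $\square$

### 3.3 Analysis of small coefficients and of discs

In a redundant frame the discarded terms may cancel, so a small thresholding error need not imply an equally small coefficient tail. The following lemma provides a substitute.

**Lemma 1** *Suppose that a frame attains the exponent $r$, and put $\kappa=r/(1+r)$. For all $f,f'\in\mathcal C^2(Z)$ and $\delta>0$,*

$$\sum_{\mu:\ |s_\mu(f)|\le\delta,\ |s_\mu(f')|\le\delta}|s_\mu(f-f')|^2\le C\delta^\kappa\|f-f'\|_2.$$

*Proof.* Let $R_t(f)=\sum_{|s_\mu(f)|\le t}s_\mu(f)\psi_\mu$. We claim that $\|R_t(f)\|_2\le Ct^\kappa$. For $t>1$ this follows from the upper frame bound. For $t\le1$, let $N$ be the larger of $\#\{\mu:|s_\mu(f)|>t\}$ and $N_0=\lceil t^{-2/(1+r)}\rceil$. Then $R_t(f)-S(f-f_N)$ consists of at most $N_0$ terms with coefficients of modulus at most $t$. Hence

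$$\|R_t(f)\|_2\le C(N^{-r/2}+tN_0^{1/2})\le Ct^\kappa.$$

The projection of $\mathbb C$ onto the disc of radius $\delta$ can be written as

$$\Pi_\delta(s)=\delta\int_\delta^\infty s\,\chi_{\{|s|\le t\}}\,t^{-2}\,dt.$$

With $u=f-f'$, and since $\kappa<1$,

$$\Big|\sum_\mu\Pi_\delta(s_\mu(f))\,\overline{s_\mu(u)}\Big|=\delta\,\Big|\int_\delta^\infty\langle R_t(f),u\rangle\,t^{-2}dt\Big|\le C\delta^\kappa\|u\|_2.$$

The same estimate holds for $f'$. Subtract the two sums and take real parts. Each term $\operatorname{Re}\big[(\Pi_\delta(s)-\Pi_\delta(s'))\overline{(s-s')}\big]$ is nonnegative, because $\Pi_\delta$ projects onto a convex set. It equals $|s-s'|^2$ when $|s|,|s'|\le\delta$. $\square$

Let $\chi_\rho$ be the indicator function of $\{|x|\le\rho\}$, and let $I_0=[\rho_1,2\rho_1]$. The asymptotics of the Bessel function $J_1$ give

$$\hat\chi_\rho(\xi)=\frac{\rho^{1/2}}{\pi|\xi|^{3/2}}\cos\Big(2\pi\rho|\xi|-\frac{3\pi}4\Big)+O(|\xi|^{-5/2}),\qquad|\xi|\ge1,\tag{14}$$

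locally uniformly in $\rho>0$.

**Lemma 2** *For $\varphi\in L^2(\mathbb R^2)$, the function $(y,\rho)\mapsto(\varphi*\chi_\rho)(y)$ satisfies*

$$\|\varphi*\chi_\rho\|_{L^6(\mathbb R^2\times I_0)}^2\le C\int|\hat\varphi(\xi)|^2\langle\xi\rangle^{-2}d\xi.$$

*Proof.* Strichartz's inequality [14] states that

$$\Big\|\int_{\mathbb R^2}e^{2\pi i(y\cdot\xi\pm\rho|\xi|)}a(\xi)\,d\xi\Big\|^2_{L^6(\mathbb R^3,\,dy\,d\rho)}\le C\int|a(\xi)|^2|\xi|\,d\xi.$$

With $a=\hat\varphi\,|\xi|^{-3/2}\chi_{\{|\xi|\ge1\}}$, it handles the main term of (14). The remaining multiplier is $O(\langle\xi\rangle^{-5/2})$. For this part, apply the embedding $H^{3/2}(\mathbb R^2)\subset L^6(\mathbb R^2)$ for each fixed $\rho$. $\square$

### 3.4 Proof of Proposition 1

Put $\varphi_\mu(x)=\int G\psi_\mu\,dz$, so that $\hat\varphi_\mu=F_\mu(\cdot,0)$. Choose $\epsilon>0$ with $r(\frac12+t-2\epsilon)>1$, and set $\delta=\lambda^{-3/4-t/2+\epsilon}$. This choice gives $\delta^\kappa=o(\lambda^{-1/2})$.

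We first discard the elements that respond strongly to low frequencies. Let

$$n_\mu=\int_{|\xi|\le\lambda^2}|\hat\varphi_\mu|^2\langle\xi\rangle^{-2}d\xi.$$

By (6), $\sum_\mu n_\mu\le C\ln\lambda$. Thus at most $C\lambda^{2+t-\epsilon}\ln\lambda$ indices in $E_\lambda$ have $n_\mu>\lambda^{-2-t+\epsilon}$. Each contributes at most $C\lambda^{-2-t}$ to $\bar\sigma_{E_\lambda}(\lambda,0)$, so together they contribute $o(1)$. Let $E$ be the rest of $E_\lambda$. For $\mu\in E$,

$$\int|\hat\varphi_\mu|^2\langle\xi\rangle^{-2}d\xi\le n_\mu+C\lambda^{-4-t}\le C\lambda^{-2-t+\epsilon}.\tag{15}$$

For $(y,\rho)\in\mathbb R^2\times I_0$, let $f_{y,\rho}(x,z)=G(x,z)\chi_\rho(x-y)$. If this function is nonzero, its disc meets $\operatorname{supp}\zeta$ and hence lies in $[0,1]^2$. So $f_{y,\rho}\in\mathcal C^2(Z)$ in all cases. With $y_0=(1/(4\lambda),0)$, define

$$a_\mu(y,\rho)=\overline{s_\mu(f_{y,\rho})}=(\varphi_\mu*\chi_\rho)(y),\qquad d_\mu(y,\rho)=a_\mu(y+y_0,\rho)-a_\mu(y,\rho).$$

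On $Q_\lambda$ we have $|e^{2\pi i\xi\cdot y_0}-1|^2\ge2$. For large $\lambda$, (14) also gives $\int_{I_0}|\hat\chi_\rho(\xi)|^2d\rho\ge c\lambda^{-3}$ there. By Plancherel's theorem,

$$\sum_{\mu\in E}\|d_\mu\|_2^2\ge c\lambda^{-1}\bar\sigma_E(\lambda,0).\tag{16}$$

It remains to show that the left side is $o(\lambda^{-1})$. Let $\Omega_\mu$ be the set of $(y,\rho)$ for which $|a_\mu(y,\rho)|>\delta$ or $|a_\mu(y+y_0,\rho)|>\delta$. The difference $f_{y+y_0,\rho}-f_{y,\rho}$ has norm $O(\lambda^{-1/2})$ and vanishes for $y$ outside a fixed bounded set. Integrating Lemma 1 gives

$$\sum_{\mu\in E}\int_{\Omega_\mu^c}|d_\mu|^2\le C\delta^\kappa\lambda^{-1/2}=o(\lambda^{-1}).$$

For $\mu\in E$, Chebyshev's inequality, Lemma 2 and (15) give

$$|\Omega_\mu|\le C\delta^{-6}\lambda^{3(-2-t+\epsilon)}=C\lambda^{-3/2-3\epsilon}.$$

Write $d_\mu=d_\mu'+d_\mu''$, where $d_\mu'$ contains the frequencies $|\xi|\le\lambda^2$ in the variable $y$. By Hölder's inequality and Lemma 2,

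$$\sum_{\mu\in E}\int_{\Omega_\mu}|d_\mu'|^2\le\sum_{\mu\in E}|\Omega_\mu|^{2/3}\|d_\mu'\|_6^2\le C\lambda^{-1-2\epsilon}\sum_\mu n_\mu=o(\lambda^{-1}).$$

Finally, (6) and (14) give $\sum_\mu\|d_\mu''\|_2^2\le C\int_{|\xi|>\lambda^2}|\xi|^{-3}d\xi\le C\lambda^{-2}$. Together with (16), these estimates show that $\bar\sigma_E(\lambda,0)\to0$. $\square$

### 3.5 Proof of Proposition 2

Let $a=c\langle\xi\rangle^{-2}\langle\omega\rangle^{-2}$ with $c$ small. The four functions

$$f(x,z)=a\,G(x,z)\,T_1(2\pi\xi\cdot x)\,T_2(2\pi\omega z),\qquad T_1,T_2\in\{\cos,\sin\},$$

belong to $\mathcal C^2(Z)$. They satisfy $\|f\|_2\le Ca$ and $|s_\mu(f)|\le aV^{-1/2}$ for $\mu\in E$. Lemma 1 with $f'=0$ gives

$$\sum_{\mu\in E}|s_\mu(f)|^2\le Ca^{1+\kappa}V^{-\kappa/2}.$$

The function $aGe^{2\pi i\Xi\cdot X}$ is a combination of these four with unimodular coefficients. Hence $\sigma_E(\xi,\omega)\le Ca^{\kappa-1}V^{-\kappa/2}$, which is the assertion. $\square$

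## 4 Approximation of a circular cylinder

The next lemma is a form of the Borwein–Erdélyi inequality for shift-invariant spaces [2]. We include the short proof.

**Lemma 3** *If $P(\omega)=\sum_{i=1}^nc_ie^{2\pi iz_i\omega}$ with real $z_i$, then for all $\omega_0\in\mathbb R$ and $T>0$,*

$$|P(\omega_0)|^2\le\frac nT\int_{\omega_0-T}^{\omega_0+T}|P|^2.$$

*Proof.* Let $\{P_i\}$ be an orthonormal basis in $L^2[0,T]$ of the span of the exponentials. Since $\int_0^T\sum|P_i|^2\le n$, there is $\omega_1\in[0,T]$ with $\sum|P_i(\omega_1)|^2\le n/T$. By the Cauchy–Schwarz inequality, $|Q(\omega_1)|^2\le(n/T)\int_0^T|Q|^2$ for every $Q$ in the span. Take $Q=P(\cdot+\omega_0-\omega_1)$. $\square$

*Proof of Theorem 1(i).* Normalize $\|g\|_2=1$, and choose $R$ with $\|\hat g\|_{L^2[-R,R]}\ge\frac12$. Fix a large $j_0\ge2$, depending on $\Delta$ and $R$, with $4^{j_0}\ge8R$. Let $j\ge j_0$ be the least integer with $8^j\ge2^{11}RN$. Put $\lambda=4^j$, $I=[-\lambda/4,\lambda/4]$ and

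$$\Sigma_n=\{\xi:\ \lambda/8\le\xi_1\le\lambda/4,\ \ n\le2^j\xi_2/\xi_1<n+1\},\qquad0\le n<2^{j-1}.$$

Each $\Sigma_n$ has angular width comparable to $2^{-j}$. Its radial sections have the form $[t,2t]$ with $t$ comparable to $\lambda$. So (14) gives

$$\int_{\Sigma_n}|\hat\chi_\Delta|^2\ge c\,2^{-j}\lambda^{-1}.\tag{17}$$

On $\Sigma_n\times I$ we have $w(4^{-j}\Xi)=1$, and the windows of all other scales vanish. The only elements whose Fourier transforms can be nonzero there are the unmirrored interior elements of scale $j$ with $\ell\in\{n,n+1\}$. Let $N_n$ be the number of these occurring in $u$. Since $\sum N_n\le2N$, at least $2^{j-2}$ sectors satisfy $N_n\le8N2^{-j}$.

Fix $\xi$ in such a sector. The angular windows do not depend on $\omega$, so $\hat u(\xi,\cdot)$ agrees on $I$ with a sum $P$ of at most $N_n$ exponentials. Lemma 3 with $T=\lambda/8$ yields

$$\int_{-R}^R|P|^2\le\frac{16RN_n}\lambda\int_I|P|^2\le\frac1{16}\int_I|P|^2.$$

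Put $a=|\hat\chi_\Delta(\xi)|$ and $e=\|\hat f(\xi,\cdot)-P\|_{L^2(I)}$. Then

$$\frac a2\le\|\hat f(\xi,\cdot)\|_{L^2[-R,R]}\le e+\frac14(a+e),$$

so $e\ge a/5$. Integrating $e^2$ over these sectors and using (17), we obtain $\|f-u\|_2^2\ge c4^{-j}\ge c'N^{-2/3}$. $\square$

## A Attainment of the optimal rates

### A.1 Two lemmata

Every $f\in\mathcal C^2(Z)$ satisfies $\|f(\cdot+Y)-f\|_2^2\le C|Y|$ and $\|\partial_z^2f\|_2\le C$. By Plancherel's theorem, averaging over $|Y|\le1/\lambda$ in the first case,

$$\int_{|\Xi|\ge\lambda}|\hat f|^2\le C\lambda^{-1},\qquad\int_{|\omega|\ge\lambda}|\hat f|^2\le C\lambda^{-4}.\tag{18}$$

The first lemma is an $\ell^1$ version of the edge estimates of [4, 10].

**Lemma 4** *Consider a family (1) with $A=\operatorname{diag}(4,2,b)$ and generators bounded in $\mathcal S$. Suppose that $\hat\psi_{j,\ell}(\eta)=0$ for $|\eta_1|<c$, with $c>0$ fixed. Then, uniformly for $f\in\mathcal C^2(Z)$,*

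$$\sum_{\ell,k}|\langle f,\psi_{j,\ell,k}\rangle|\le C(b/2)^{j/2}.$$

*Proof.* Let $T_\ell x=(4^jx_1+2^j\ell x_2,\,2^jx_2)$. Let $K_\ell$ range over a bounded subset of $\mathcal S(\mathbb R^2)$ with spectra in $\{|\eta_1|\ge c\}$. We claim that, for $h=h_0+h_1\chi_B$,

$$\sum_\ell\sum_{k\in\mathbb Z^2}\Big|\int h(x)K_\ell(T_\ell x-k)\,dx\Big|\le C4^{-j}.\tag{19}$$

Granting this, take $h=f(\cdot,z)$ and $K_\ell=\langle s\rangle^2\overline{\psi_{j,\ell}(\cdot,s)}$ with $s=b^jz-k_3$. Multiply by $(8b)^{j/2}\langle s\rangle^{-2}$, sum over $k_3$ and integrate over $|z|\le1$. This gives the lemma.

To prove (19), write $\|\cdot\|$ for the $\ell^1$ norm in $k$. Any kernel $K$ as above satisfies $\|K(y-k)\|\le C$ uniformly in $y$. Moreover $K=\partial_1K^\flat$, where $K^\flat$ and $\partial_2K^\flat$ are kernels of the same kind. Integration by parts in $x_1$ therefore gains a factor $4^{-j}$ and replaces $h$ by

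$$\partial_1h=\big(\partial_1h_0+(\partial_1h_1)\chi_B\big)+h_1\,\partial_1\chi_B.$$

The bracket has bounded variation. A second integration by parts bounds its contribution by $C16^{-j}$ for each of the $O(2^j)$ shears. For the other term, let $\beta$ parametrize $\partial B$ as in Sec. 3, so that $|\beta'|+|\beta''|\le C$. By Green's formula, it suffices to prove

$$\sum_\ell\Big\|\int_0^{2\pi}h_1(\beta)\,\beta_2'\,K_\ell(T_\ell\beta-k)\,d\theta\Big\|\le C.\tag{20}$$

Use a partition of unity with $O(2^j)$ terms $\chi(2^j(\theta-\theta_0))$, where the functions $\chi$ are supported in $[-1,1]$ and bounded in $C^2$. The substitution $\theta=\theta_0+2^{-j}s$ produces a factor $2^{-j}$, so we need the bound $O(1)$ for each rescaled piece. Freezing the amplitude $h_1(\beta)\beta_2'$ at $\theta_0$ costs $O(2^{-j})$ per shear, which is acceptable. The frozen amplitude has modulus at most $\nu=|\beta_2'(\theta_0)|$.

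Put $y(s)=T_\ell\beta(\theta_0+2^{-j}s)$. Then $|y''|+|y_2'|\le C$, and

$$n_\ell:=|y_1'(0)|=|2^j\beta_1'(\theta_0)+\ell\beta_2'(\theta_0)|.$$

If $n_\ell$ exceeds a large constant, $|y_1'|$ is comparable to $n_\ell$ on $[-1,1]$. For a $C^1$ function $e$ supported there,

$$\int eK(y-k)\,ds=-\int\Big(\frac e{y_1'}\Big)'K^\flat(y-k)\,ds-\int\frac{ey_2'}{y_1'}\,(\partial_2K^\flat)(y-k)\,ds.$$

Hence the left side has norm at most $C\|e\|_{C^1}/n_\ell$. For $e=\chi$, the right side contains three amplitudes. The amplitude $\chi y_1''/(y_1')^2$ is $O(n_\ell^{-2})$. The amplitudes $\chi'/y_1'$ and $\chi y_2'/y_1'$ have $C^1$ norm $O(n_\ell^{-1})$, and we apply the preceding bound to them. Thus, for every $\ell$,

$$\Big\|\int\chi K_\ell(y-k)\,ds\Big\|\le C(1+n_\ell)^{-2}.$$

Since $\nu\sum_\ell(1+n_\ell)^{-2}\le C$, (20) follows. $\square$

**Lemma 5** *Let $n>1$, $r>0$ and $0<p<2/(1+r)$. Suppose that a sequence $s$ is the union of blocks $s_j$, $j\ge0$, with*

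$$\|s_j\|_2^2\le Cn^{-jr},\qquad\|s_j\|_p^p\le Cn^{j(1-p(1+r)/2)}.$$

*Then $|s|_{(N)}\le C'N^{-(1+r)/2}$.*

*Proof.* By Chebyshev's inequality, the number of entries exceeding $N^{-(1+r)/2}$ is at most

$$CN\sum_j\min\big\{(n^j/N)^{-r},\ (n^j/N)^{1-p(1+r)/2}\big\}\le C''N.\qquad\square$$

### A.2 Sharpness in Theorems 3 and 1

*Construction for Theorem 3.* We adapt the band-limited construction of [12]. Let $b=4^{\alpha_*}\in(2,4)$. By (13),

$$(2b)^{r_*}=4,\qquad(16b)^{r_*}=b^4.\tag{21}$$

Choose a smooth even function $\vartheta:\mathbb R\to[0,\pi/2]$ that vanishes on $[-\frac1{16},\frac1{16}]$ and equals $\pi/2$ outside $[-\frac18,\frac18]$. Put $\mathsf c=\cos\vartheta$ and $\mathsf s=\sin\vartheta$. For $a\ge2$ we have $\mathsf c^2(t/a)-\mathsf c^2(t)=\mathsf c^2(t/a)\mathsf s^2(t)$. Define

$$\begin{aligned}\Lambda_j&=\mathsf c(4^{-j}|\xi|)\,\mathsf c(b^{-j}\omega),\\ U_j&=\mathsf c(4^{-j-1}|\xi|)\,\mathsf s(4^{-j}|\xi|)\,\mathsf c(b^{-j}\omega),\\ V_j&=\mathsf c(4^{-j-1}|\xi|)\,\mathsf c(b^{-j-1}\omega)\,\mathsf s(b^{-j}\omega).\end{aligned}$$

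Then $U_j^2+V_j^2=\Lambda_{j+1}^2-\Lambda_j^2$, so $\Lambda_0^2+\sum_j(U_j^2+V_j^2)=1$. Let $\Theta$ be real, smooth on $\mathbb R^2\setminus\{0\}$, homogeneous of degree $0$ and supported in $\{|\xi_2|\le2|\xi_1|\}$, with $\Theta^2(\xi_1,\xi_2)+\Theta^2(\xi_2,\xi_1)=1$. Our frame consists of:

- the integer translates of the function with Fourier transform $\Lambda_0$;
- the family with dilation $\operatorname{diag}(4,2,b)$ and windows $U_j\,\Theta(\xi)\,v(2^j\xi_2/\xi_1-\ell)$ for $|\ell|\le2^{j+1}$, and its mirror image;
- the family with dilation $\operatorname{diag}(4,4,b)$, $\ell=0$ and windows $V_j$.

By (2), the Fourier transforms of the generators are supported in $[-\frac12,\frac12]^3$ and have uniformly bounded derivatives of each order. For the sheared families they vanish when $|\eta_1|<1/48$. The squares of all the windows sum to $1$. By (3), the system is a regular Parseval frame.

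Let $f\in\mathcal C^2(Z)$. Its coarse coefficients are bounded in $\ell^1$. For the blocks $s_j$ of the sheared families, (18) and Lemma 4 give

$$\|s_j\|_2^2\le C4^{-j},\qquad\|s_j\|_1\le C(b/2)^{j/2}.$$

The generator of the last family is the second $z$-derivative of a Schwartz function. For its blocks, (18) and two integrations by parts give

$$\|s_j\|_2^2\le Cb^{-4j},\qquad\|s_j\|_1\le C(16b)^{j/2}b^{-2j}\|\partial_z^2f\|_1.$$

By (21), and since $r_*<1$, Lemma 5 applies with $p=1$, $r=r_*$, and with $n=2b$ and $n=16b$ respectively. So the frame attains $r_*$. $\square$

*Proof of Theorem 1(ii).* Fix $1<p<6/5$, and let $s_j$ be the block of coefficients of $f\in\mathcal C^2(Z)$ at scale $j$. By (18), $\|s_j\|_2^2\le C4^{-j}$. In view of Lemma 5 with $n=8$ and $r=2/3$, it suffices to prove

$$\|s_j\|_p^p\le C2^{3j-5jp/2}.\tag{22}$$

The identity $\sum v^2(\cdot-\ell)=1$ forces all derivatives of $v$ to vanish at $0$. So the boundary windows are smooth across the diagonals. For $j\ge1$, every angular factor is, up to mirroring, of the form $v_{j,\ell}(\eta_2/\eta_1)$ with $v_{j,\ell}$ in a bounded subset of $C_c^\infty([-2,2])$. For example, when $\ell=2^j$, the function $v_{j,\ell}(t)$ equals $v(t)$ for $t\le0$ and $v(-t/(1+2^{-j}t))$ for $t\ge0$.

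Split each window into an inner and an outer part, using the factors $\mathsf c(4^{1-j}|\xi|)$ and $1-\mathsf c(4^{1-j}|\xi|)$. The outer parts satisfy the hypotheses of Lemma 4 with $b=4$. Their coefficients have $\ell^1$ norm $O(2^{j/2})$ and, since $f$ is bounded, $\ell^\infty$ norm $O(2^{-5j/2})$. This gives (22) for the outer parts.

The multiplier $w(4^{-j}\Xi)\,\mathsf c(4^{1-j}|\xi|)$ is a dilate of a fixed smooth function and is supported in $\{|\omega|\ge4^j/16\}$. It therefore maps $f$ to a function of $L^p$ norm at most $C16^{-j}\|\partial_z^2f\|_p$. The angular factors are uniformly bounded $L^p$ multipliers, by Mikhlin's theorem in the plane and a linear change of variables.

Thus, for each $\ell$, the inner coefficients are $2^{-5j/2}$ times lattice samples of a function $u_\ell$ with $\|u_\ell\|_p\le C16^{-j}$. In the variables $\eta$, its spectrum lies in a fixed cube. By the Plancherel–Pólya inequality, the $p$-th powers of the samples sum to at most $C2^{5j}\|u_\ell\|_p^p$. Summing over $\ell$ gives $C2^{6j-4jp-5jp/2}$, which is within the bound (22).

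The same multiplier and sampling arguments bound in $\ell^p$ the coefficients of the finitely many windows at the coarse scale and at $j=0$. $\square$

### A.3 Sharpness in Theorem 4

We use the curvelet Parseval frame $\bigcup_{j\ge0}\mathcal G_j$ of $L^2(\mathbb R^2)$ from [4]. It is based on a smooth radial partition $\sum_{j\ge0}q_j^2=1$, where $q_0$ has compact support and $q_j=q_1(4^{1-j}\cdot)$ is supported in an annulus for $j\ge1$. The squared coefficients of $h$ in $\mathcal G_j$ sum to $\|q_j\hat h\|_2^2$. The elements of $\mathcal G_j$ arise from uniformly Schwartz functions by dilation with $\operatorname{diag}(4^j,2^j)$, lattice translation and rotation.

The main estimate of [4] states that the $N$-th largest coefficient of $h=h_0+h_1\chi_B$ is $O(N^{-3/2}(\ln N)^{3/2})$, uniformly in $h$. So the coefficients are bounded in $\ell^p$ for every $p>2/3$. On $\mathcal G_j$ they are also $O(2^{-3j/2})$. Hence, for $p>2/3$ and $\epsilon>0$,

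$$\sum_{\psi\in\mathcal G_j}|\langle h,\psi\rangle|^p\le C2^{j(1-3p/2+\epsilon)}.\tag{23}$$

Let $\mathcal M_i$ be the Meyer orthonormal basis of $L^2(\mathbb R)$ formed by the scaling functions of level $i$ and the wavelets of levels at least $i$. For $g$ in the unit ball of $C_0^2([-1,1])$, the $p$-th powers of the coefficients at level $i$ sum to $O(2^{i(1-p/2)})$ for scaling functions and to $O(2^{i(1-5p/2)})$ for wavelets.

Fix $0<r<2$ and put $p=2/(1+r)\in(\frac23,2)$. A uniform $\ell^p$ bound on the coefficients of the products $h(x)g(z)$ implies that a frame attains $r$. We construct one frame for each term in (5).

**The second term.** Take the union over $j$ of $\mathcal G_j\otimes\mathcal M_{\lceil2j\alpha_2\rceil}$. This is a Parseval frame of cylindrical molecules with $\tau_\mu\ge m_{\mu,1}^{\alpha_2}$, so it omits $(\alpha_1,\alpha_2)$. By (23), the $p$-th powers of the coefficients sum to at most

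$$C\sum_j2^{j(1-3p/2+\epsilon+\alpha_2(2-p))}.$$

For small $\epsilon$ this is finite if $r<2/(1+2\alpha_2)$.

**The first term.** For $J\ge0$, form a planar Parseval frame $\mathcal F_J$ from three parts:

- scaling functions with window $q_0(4^{-J}\cdot)$ on the lattice $c4^{-J}\mathbb Z^2$;
- isotropic wavelets with windows $q_j$ on $c4^{-j}\mathbb Z^2$, for $J<j\le2J$;
- the blocks $\mathcal G_j$ with $j>2J$.

Here $c$ is a small fixed constant. All horizontal scales in $\mathcal F_J$ are at least $4^J$.

We sum the $p$-th powers of the coefficients of $h$. The scaling functions contribute $O(4^{J(2-p)})$ and the curvelets contribute $O(1)$. Up to rapidly decaying tails, wavelet level $j$ has $O(4^j)$ coefficients of size $O(4^{-j})$ along $\partial B$ and $O(16^j)$ of size $O(4^{-3j})$ elsewhere. It contributes $O(4^{j(1-p)}+4^{j(2-3p)})$. Since $4^{j(1-p)}\le2^{-jp}4^{J(2-p)}$ for $j\le2J$, the total is $O(4^{J(2-p)})$.

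Now tensor each function of level $i$ in $\mathcal M_0$ with $\mathcal F_J$, where $J=\lceil i/(2\alpha_1)\rceil$. The result is a Parseval frame of cylindrical molecules with $\tau_\mu\le m_{\mu,2}^{\alpha_1}$, so it omits $(\alpha_1,\alpha_2)$. The $p$-th powers of its coefficients sum to at most

$$C\sum_i2^{i(1-5p/2+(2-p)/\alpha_1)},$$

which is finite if $r<4\alpha_1/(2+\alpha_1)$. This completes the proof of Theorem 4. $\square$

Finally, the full tensor product $(\bigcup_j\mathcal G_j)\otimes\mathcal M_0$ does satisfy the estimate stated in [7]. The number of curvelet coefficients of $h$ exceeding $\delta$ is $O(\delta^{-2/3}\ln(2+1/\delta))$. The coefficients of $g$ are bounded in $\ell^{2/3}$, so summing over them gives the same count for the products. Hence $\|f-f_N\|_2^2\le CN^{-2}(\ln N)^3$ on $\mathcal C^2(Z)$ for $N\ge2$.
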